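# The Minimax Regret of Last Switch Dependent Bandits, with Arbitrary Satiation and at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Last Switch Dependent (LSD) bandit, the expected reward of an arm depends on how long it has been resting, or on how long it has been played without interruption. Laforgue et al. (2022) introduced this model of seasonality and satiation, and proved a regret bound of $\tilde O(KT^{3/4})$ against the best sequence of $T$ pulls among $K$ arms. We show that, for all $K\ge2$ and $T\ge1$, the minimax regret equals $\min\{T,\,K\sqrt{T\ln(e+T/K^2)}\}$ up to universal constants. No assumption is added to the model: satiation may progress forever, and rewards may depend arbitrarily on the resting time. Our algorithm combines optimistic estimates of the first reward in each series of pulls with a multiscale regularizer, which exploits the fact that a long series also samples every shorter one. We also prove that the algorithm of Laforgue et al. has worst-case regret $\Omega(T^{2/3})$ for every block size.

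## 1 INTRODUCTION

A listener who hears one genre for an hour enjoys each song a little less than the previous one. The same listener may welcome the genre again after a suitable break. LSD bandits (Laforgue et al., 2022) describe both effects with one signed counter per arm. Positive values record the length of the current rest, and negative values the length of the current series of pulls. Rewards can only decline during a series, and are otherwise arbitrary bounded functions of the counter. Each arm thus has infinitely many unknown parameters, and the learner competes with the best of all $K^T$ action sequences.

Laforgue et al. approach this problem by playing blocks of $d$ actions. Their algorithm, `ISI-CombUCB1`, has regret of order
$$\frac{KT}{d}+d\sqrt{KT\ln(T/d)}+Kd^3, \tag{1}$$
which gives $\tilde O(KT^{3/4})$. This is their Theorem 1 for rewards that are constant on negative states, and their Theorem 2 for general satiation. To our knowledge, it is still the best bound for the full model.

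In this work, we replace (1) by
$$\frac{KT}{d}+Kd\ln\frac dK$$
for general satiation. We then show that, after tuning $d$, no algorithm improves on this bound by more than a constant factor, whatever the values of $K$ and $T$.

**Technical contributions.** We keep the calibrated blocks of Laforgue et al. and change how they are learned. Positive and negative states call for different tools. A large positive state requires a long rest, so it is rarely used and a coarse estimate suffices. This argument fails for negative states, since one series of pulls goes through all of them in turn.

Our main idea concerns these negative states. We write the reward of a series as a sum over dyadic segments, and we put a square-root regularizer on the expected number of uses of each segment. A segment is observed by every series that is long enough, including those whose decomposition does not use it. As a result, the contributions of finer and finer segments form a convergent series, and no logarithmic factor is lost. Optimistic indices for the positive states enter the same optimization problem as a known linear term, which costs nothing in stability.

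A warm-up that explores many arms at once makes the bound tight down to $T\approx K^2$. Below that horizon, we show that linear regret is unavoidable.

**Related works.** Foussoul et al. (2023) study LSD bandits with rewards that are monotone on all states and constant outside a known range. They give an efficient constant-factor planner and an explore-then-commit learner competing with it. Without progressive satiation, square-root regret against approximations of the optimum is known for concave or monotone rewards (Kleinberg and Immorlica, 2018; Simchi-Levi et al., 2021). These works already use the fact that the rests of an arm must fit in the horizon. Pike-Burke and Grünewälder (2019) bound a Bayesian lookahead regret under Gaussian process priors.

Against the best action sequence, Malik et al. (2022) obtain $\tilde O(mK\sqrt T)$ for tallying bandits with memory $m$, using blocks of length $\sqrt T$. Blocks of this order are also used by Ann et al. (2026) for generalized linear bandits with memory; see also Liu and Jia (2026). These results need a bounded memory, which LSD bandits do not have.

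Several of our tools are borrowed. The indices are a variant of MOSS, and the square-root (Tsallis) regularizer goes back to INF, both due to Audibert and Bubeck (2009). Chaining under one-sided feedback appears in Cesa-Bianchi et al. (2017), and Tsallis regularizers for feedback graphs in Eldowa et al. (2023). The treatment of known linear terms and baselines follows Rakhlin and Sridharan (2013). Our dyadic segments are those of Fenwick (1994).

## 2 LSD BANDITS

There are $K\ge2$ arms. At time $t$, arm $i$ has a state $\tau_i(t)\in\mathbb Z\setminus\{0\}$, with $\tau_i(1)=1$. If $a_t$ is the arm pulled at time $t$, then
$$\tau_i(t+1)=\begin{cases}\min\{\tau_i(t),0\}-1&\text{if }a_t=i,\\ \max\{\tau_i(t),0\}+1&\text{if }a_t\ne i.\end{cases}$$

**Definition 1** (Laforgue et al., 2022)**.** An LSD bandit is given by unknown functions $\mu_i:\mathbb Z\setminus\{0\}\to[0,1]$ such that $\mu_i(-1)\ge\mu_i(-2)\ge\cdots$. Pulling arm $i$ in state $\tau$ returns an independent draw from an unknown distribution on $[0,1]$, depending only on $(i,\tau)$, with mean $\mu_i(\tau)$.

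Let $\mathrm{OPT}$ be the largest expected total reward of a sequence of $T$ pulls. The regret of a possibly randomized learner is
$$R_T=\mathrm{OPT}-\mathbb E\sum_{t=1}^T\mu_{a_t}\big(\tau_{a_t}(t)\big).$$
Throughout, $\Lambda=\ln(e+T/K^2)$. A *run* is a maximal series of consecutive pulls of one arm. Its first pull is made in a positive state. The other $\ell\ge0$ pulls, called *repeats*, are made in states $-1,\dots,-\ell$.

**Example 1.** In $d$ steps, an arm can complete rests of at most $\sqrt{2d}$ different lengths. In contrast, the block $[2,1,1,\dots,1]$ of length $d$ visits $d-2$ different negative states of arm 1. After $n$ plays of this block, the usual confidence widths of these states add up to about $d/\sqrt n$. Yet the empirical mean of their total reward has standard deviation at most $\sqrt{d/n}$. Treating negative states one at a time therefore overstates the uncertainty by a factor $\sqrt d$.

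### 2.1 Hardness Results

We begin with a limit that applies to all algorithms. Proofs not given in the main text are in Appendix A.

**Proposition 1.** *There is a universal $c>0$ such that, for all $K\ge2$, $T\ge1$ and every algorithm, some LSD bandit gives*
$$R_T\ge c\,\min\{T,\;K\sqrt{T\Lambda}\}.$$
*This bandit can be chosen with Bernoulli rewards and with every $\mu_i$ constant on the negative states.*

This rate cannot be reached by a better analysis or tuning of `ISI-CombUCB1`. In its general version, the $n$-th block of that algorithm maximizes a sum of indices over the blocks whose first two actions differ. The first pull of each arm in a block is left out of both the sum and the estimates. The index of a pair $(i,\tau)$ with $s$ samples is its empirical mean plus $\sqrt{1.5\ln n/s}$, and is $+\infty$ if $s=0$.

**Proposition 2.** *Let $K=2$. There is $c>0$ such that, for all large $T$ and every block size $d\ge2$ dividing $T$, the general version of `ISI-CombUCB1` has regret at least $cT^{2/3}$ on some LSD bandit. The same holds if its indices are truncated at 1.*

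## 3 PROPOSED APPROACH

Our algorithm, `ISI-Chain`, has one parameter: a power of two $D\ge2$. We set
$$d=KD,\qquad H=\log_2(2D)\ge2 .$$

**Approximation.** For a block $B=[a_1\dots a_d]$, let $r(B\mid\boldsymbol\tau)$ be its expected reward when played from the state vector $\boldsymbol\tau$. Following Laforgue et al., we regard the first pull of each arm in $B$ as a *calibration pull*, and write $\tilde r(B)$ for the expected reward of the other pulls. Runs of a block are delimited within the block.

Let $\mathcal B$ be the set of blocks of length $d$ such that $a_1\ne a_2$ and every run has at most $D$ repeats. Since $a_1\neq a_2$, the block alone determines the states of its non-calibration pulls. Hence, on $\mathcal B$, the value $\tilde r(B)$ does not depend on $\boldsymbol\tau$, and $\tilde r(B)\le r(B\mid\boldsymbol\tau)$. Let $B^*$ maximize $\tilde r$ over $\mathcal B$.

The next lemma adds a cap on run lengths to the approximation argument of Laforgue et al. A similar cap is used by Foussoul et al. (2023) for monotone rewards.

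**Lemma 1.** *Every block $W$ of length $d$ and every state vector $\boldsymbol\tau$ satisfy $r(W\mid\boldsymbol\tau)\le\tilde r(B^*)+4K$.*

*Proof.* Call position $t<d$ *cuttable* if $a_t=a_{t+1}$, and either $t=1$ or $a_{t-1}=a_t$. To cut is to replace $a_t$ by another arm $b$. This can change only the states of pulls $t$ and $t+1$, of the next pull of $b$, and of the later pulls in the run that was cut. The last of these remain in negative states and move closer to $-1$, so their rewards do not decrease. A cut therefore costs at most 3.

Visit the $K$ positions $1,1+D,\dots,1+(K-1)D$ and cut whenever possible. As $D\ge2$, none of them is cuttable afterwards. In particular, $a_1\ne a_2$. A run of $D+2$ or more pulls would have one of these positions in its interior, so no such run remains. The new block thus lies in $\mathcal B$. The cuts cost at most $3K$, and discarding the calibration pulls costs at most $K$. ∎

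**Representation.** For $1\le\tau\le d$, let $u_{i,\tau}(B)$ be the number of non-calibration pulls of arm $i$ in state $\tau$. A block has $d$ pulls, and the rests of a given arm are disjoint. Therefore
$$u_{i,\tau}(B)\le \frac d\tau\qquad\text{and}\qquad\sum_{i,\tau}\delta_\tau\,u_{i,\tau}(B)\le2K,\qquad\text{where }\ \delta_\tau=\frac{K+\tau}{d}. \tag{2}$$

A *segment* is a pair $e=(i,v)$ with $1\le i\le K$ and $1\le v\le D$. Its length $\lambda_e$ is the largest power of two dividing $v$, and its value is
$$\theta_e=\sum_{j=v-\lambda_e+1}^{v}\mu_i(-j).$$
Its *scale* $k\in\{0,\dots,H-1\}$ and *depth* $h\in\{0,\dots,k\}$ are defined by $2^k\le v<2^{k+1}$ and $\lambda_e=2^{k-h}$.

A run of arm $i$ with $\ell$ repeats *uses* $e=(i,v)$ if $v\le\ell<v+\lambda_e$, and *observes* $e$ if $v\le\ell$. A run that observes $e$ yields an unbiased *sample* of $\theta_e$, namely the total reward of its repeats $v-\lambda_e+1,\dots,v$. Let $x_e(B)$ and $y_e(B)$ count the runs of $B$ that use and observe $e$, respectively.

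The integers $v$ used by a run are the partial sums of the binary expansion of $\ell$, starting from the leading digit. Their segments partition $\{1,\dots,\ell\}$. For instance, $\ell=13$ uses $v=8,12,13$. Writing $\mu$ for the vector of means in states $1,\dots,d$, we get
$$\tilde r(B)=\langle u(B),\mu\rangle+\langle x(B),\theta\rangle\qquad\text{for all }B\in\mathcal B. \tag{3}$$
For a distribution $p$ on $\mathcal B$, we write $u(p)$, $x(p)$ and $y(p)$ for the expected counts.

**Estimation.** The algorithm starts with a warm-up in two parts.

1. For each $\tau=1,\dots,K-1$, let $s_\tau=\lceil D\sqrt{K/\tau}\rceil$. Cover the arms with $\lceil K/(\tau+1)\rceil$ possibly overlapping sets of exactly $\tau+1$ arms, and cycle $s_\tau+1$ times through each set. Keep the rewards from the second cycle on. This gives at least $s_\tau$ samples of each $\mu_i(\tau)$.
2. For each arm $i$ and scale $k$, play $d/2^k$ times the following pattern: one pull of another arm, then $2^{k+1}$ pulls of $i$. For each segment $e$ of arm $i$ and scale $k$, let $\hat\theta_e$ be the mean of these $d/2^k$ samples. This baseline is never updated.

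The first part takes at most $2K\sum_{\tau<K}(s_\tau+1)\le2K(2d+2K)\le6Kd$ steps. The second takes at most $3KdH$ steps.

For a pair $(i,\tau)$ with $1\le\tau\le d$, let $\bar X_s$ be the mean of its first $s$ kept samples. Its index after $s$ samples is
$$U_{i,\tau}(s)=\min\Big\{1,\ \min_{1\le j\le s}\big(\bar X_j+\delta_\tau^{-1/2}j^{-3/4}\big)\Big\},\qquad U_{i,\tau}(0)=1. \tag{4}$$

For a segment $e$ of scale $k$ and depth $h$, define
$$M_e=\frac d{2^k},\qquad\rho_e=\sqrt{\frac{\lambda_e\ln d}{M_e}},\qquad w_e=8\cdot2^{-h/4}\sqrt{dH\lambda_e},\qquad\phi_e=\Big(\frac{8M_e\rho_e}{w_e}\Big)^2. \tag{5}$$
Note that $x_e(B)\le y_e(B)\le M_e$. The regularizer is
$$\Psi(p)=\sum_e w_e\sqrt{x_e(p)} .$$

> **Algorithm 1: `ISI-Chain`**
>
> Play the warm-up. Then, for $n=1,2,\dots$:
>
> 1. Let $U_n$ be the vector of current indices (4), and set $f_n(p)=\langle u(p),U_n\rangle+\langle x(p),\hat\theta\rangle$.
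> 2. Among distributions on $\mathcal B$, choose $p_n$ maximizing
> $$\Phi_n(p)=\Psi(p)+\sum_{j\le n}f_j(p)+\sum_{j<n}\langle x(p),g_j\rangle .$$
> 3. Draw $B_n\sim p_n$ and play it. Keep the rewards of its non-calibration pulls in positive states.
> 4. For each segment $e$, let $S_{n,e}$ be the sum of $(\text{sample}-\hat\theta_e)$ over the runs of $B_n$ that observe $e$. Set
> $$g_{n,e}=\begin{cases}\min\{S_{n,e},\,2M_e\rho_e\}\,/\,y_e(p_n)&\text{if }y_e(p_n)\ge\phi_e\quad(e\text{ is frequent}),\\ \rho_e&\text{otherwise}\quad(e\text{ is rare}).\end{cases}$$

Frequent segments receive an importance-weighted correction to their baseline, while rare segments receive a small bonus. The analysis rests on two lemmas, valid for every $N\ge0$. The first accounts for replacing the positive-state means by their indices.

**Lemma 2.** $\displaystyle\ \mathbb E\sum_{n=1}^N\langle u(B^*)-u(B_n),\,\mu-U_n\rangle\le12KN+8KdH.$

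The second bounds the regret that remains after this replacement.

**Lemma 3.** $\displaystyle\ \mathbb E\sum_{n=1}^N\Big(\langle u(B^*)-u(B_n),U_n\rangle+\langle x(B^*)-x(B_n),\theta\rangle\Big)\le86KN+37KdH.$

Together with Lemma 1, they give our main result.

**Theorem 1.** *For every LSD bandit with $K\ge2$ arms, every power of two $D\ge2$ and every $T\ge1$, `ISI-Chain` with block size $d=KD$ satisfies*
$$R_T\le102\,\frac{KT}d+52\,Kd\log_2\frac{2d}K. \tag{6}$$
*If $D$ is the largest power of two not exceeding $\max\{2,\sqrt{T/(K^2\Lambda)}\}$, then*
$$R_T\le\min\Big\{T,\ 280\,K\sqrt{T\ln(e+T/K^2)}\Big\}.$$
*By Proposition 1, this is the minimax regret up to a universal constant, for all $K\ge2$ and $T\ge1$.*

*Proof.* Let $N\le T/d$ be the number of complete blocks after the warm-up; it is deterministic. At most $6Kd+3KdH+d\le7KdH$ steps lie outside these blocks, and each costs at most 1. During block $n$, the optimal sequence earns at most $\tilde r(B^*)+4K$ by Lemma 1, while the means collected by the learner sum to at least $\tilde r(B_n)$. Hence
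$$R_T\le7KdH+4KN+\mathbb E\sum_{n=1}^N\big(\tilde r(B^*)-\tilde r(B_n)\big).$$
By (3), the last term is the sum of the left-hand sides of Lemmas 2 and 3. This proves (6).

The bound $R_T\le T$ always holds. Let $\kappa=\sqrt{T/(K^2\Lambda)}$. If $\kappa<2$, then $T=\kappa K\sqrt{T\Lambda}<2K\sqrt{T\Lambda}$ and we are done. Otherwise $\kappa/2\le D\le\kappa$, and $H\le\log_2D^2\le\Lambda/\ln2$. The right-hand side of (6) is then at most $(204+52/\ln2)K\sqrt{T\Lambda}\le280K\sqrt{T\Lambda}$. ∎

The instances of Proposition 1 are constant on negative states. Arbitrary progressive satiation thus changes the minimax regret by at most a constant factor.

Laforgue et al. argue that (1) is nearly tight by appealing to a lower bound for general combinatorial semi-bandits. Theorem 1 shows that this lower bound does not transfer to the structured instances that arise from LSD bandits.

The horizon is needed only to choose $D$. Moreover, the proof of (6) allows the learner and the comparator to start from arbitrary, different states. Restarting on epochs of lengths $1,2,4,\dots$ therefore gives the same rate at all horizons simultaneously.

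Our guarantee is statistical. Step 2 maximizes a concave function over distributions on an exponentially large set, and we do not claim a polynomial running time. `ISI-CombUCB1` likewise relies on an integer program, and exact planning in LSD bandits is NP-hard (Laforgue et al., 2022).

## A TECHNICAL PROOFS

We use two elementary facts. The first is Hoeffding's maximal inequality (Hoeffding, 1963). If $\xi_1,\dots,\xi_m$ are independent and centered, each with values in an interval of length 1, then for $z>0$,
$$\mathbb P\Big(\max_{s\le m}\sum_{j\le s}\xi_j\ge z\Big)\le \exp(-2z^2/m). \tag{7}$$

The second handles estimates that are updated only between blocks. Let $\eta\ge0$ be nonincreasing on $\{0,1,\dots\}$, and let $s_{n+1}=s_n+b_n$ with integers $s_1\ge0$ and $0\le b_n\le b$. Then
$$\sum_{n=1}^Nb_n\,\eta(s_n)\le b\,\eta(s_1)+\sum_{s=1}^{s_{N+1}}\eta(s). \tag{8}$$
Indeed, $b_n\eta(s_n)\le b\,(\eta(s_n)-\eta(s_{n+1}))+\sum_{s_n<s\le s_{n+1}}\eta(s)$, and summing over $n$ gives (8).

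### A.1 Proof of Proposition 1

We first show that, for integers $1\le m\le K-1$ and $J\ge3$ with $T\ge m^2J^5$, some instance gives
$$R_T\ge m\sqrt{T\ln J}/512. \tag{9}$$

*The instances.* Let $\mathcal P=\{32m,\dots,32mJ-1\}$ and $Z=\sum_{P\in\mathcal P}1/P\ge\ln J>1$. Draw periods $P_1,\dots,P_m$ independently from the law $\pi(P)=1/(PZ)$ on $\mathcal P$. With $\varepsilon=\frac1{64}\sqrt{\ln J/T}$, set
$$\mu_i(P_i-1)=\tfrac12+\varepsilon P_i\qquad\text{for }i\le m,$$
and let all other means equal $1/2$. Rewards are Bernoulli. The assumption on $T$ gives $\varepsilon P\le\frac12\sqrt{\ln J/J^3}\le\frac14$ and $P\le T/2$ for all $P\in\mathcal P$.

*The optimum.* We use random offsets, as in Papadigenopoulos et al. (2022). Fix the periods. Each arm $i\le m$ claims the times in an independent, uniformly random residue class modulo $P_i$. At each time, play the claimant if it is unique, and arm $K$ otherwise.

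Arm $i$ claims a given $t\in(P_i,T]$ with probability $1/P_i$. Independently, the probability that another arm claims $t$ or $t-P_i$ is at most $2m/(32m)\le1/2$. If $i$ claims $t$ and neither time is contested, then $i$ is pulled at time $t$ in state $P_i-1$. Thus
$$\mathrm{OPT}\ge\frac T2+\sum_{i\le m}(T-P_i)\frac{\varepsilon P_i}{2P_i}\ge\frac T2+\frac{m\varepsilon T}4. \tag{10}$$

*The learner.* We use the change of measure of Auer et al. (2002). Fix $i\le m$ and the periods of the other arms. Let $N_P$ count the pulls of arm $i$ in state $P-1$. Such a pull comes $P$ steps after the previous pull of $i$, or at time $P-1$ if it is the first one. Hence $\sum_PPN_P\le T+1\le2T$, and the variables $V_P=PN_P/(2T)$ sum to at most 1.

Let $\mathbb P_P$ be the law of the interaction when $P_i=P$, and $\mathbb P_0$ its law when $\mu_i\equiv1/2$. For $0\le z\le1/4$, the divergence between Bernoulli laws satisfies $\mathrm{kl}(\frac12,\frac12+z)=-\frac12\ln(1-4z^2)\le4z^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_P)\le4\varepsilon^2P^2\,\mathbb E_0N_P$, so that
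$$\sum_P\pi(P)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_P)\le8\varepsilon^2T/Z.$$
Since $V_P\in[0,1]$, the inequalities of Pinsker and Jensen yield
$$\sum_P\pi(P)\,\mathbb E_PV_P\le\max_P\pi(P)+2\varepsilon\sqrt{T/Z}\le\tfrac1{32}+\tfrac1{32}.$$
Averaged over the instances, the learner therefore earns $T/2+2\varepsilon T\sum_{i\le m}\mathbb EV_{P_i}\le T/2+m\varepsilon T/8$, where $V_{P_i}$ refers to arm $i$. With (10), this proves (9).

*Choice of parameters.* There are three cases.

- If $T\ge243K^2$, take $m=K-1\ge K/2$ and $J=\lfloor(T/K^2)^{1/5}\rfloor\ge3$. Then $e+T/K^2\le e+(J+1)^5\le J^7$, so $\ln J\ge\Lambda/7$, and (9) is $\Omega(K\sqrt{T\Lambda})$.
- If $243\le T<243K^2$, take $J=3$ and $m=\lfloor\sqrt{T/243}\rfloor$. Then (9) is $\Omega(T)$.
- If $T<243$, let one of the first two arms, chosen at random, always pay 1, and let all others pay 0. The first step alone costs at least $1/2\ge T/486$ on average. ∎

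### A.2 Proof of Proposition 2

Suppose that one arm always pays 1 and the other always pays 0. Every block contains a bad pull, because its first two actions differ. The first block is chosen without information, so for one of the two labelings it contains at least $d/2$ bad pulls in expectation. The regret is then at least $\max\{T/d,d/2\}$. We may thus assume that $d$ and $N=T/d$ both lie in $[T^{1/3},T^{2/3}]$.

Now take deterministic rewards $\mu_i(\tau)=\Delta\,\mathbb I\{\tau>0\}$. Alternating between the arms is optimal. The regret is $\Delta Q$, where $Q$ is the number of pulls in negative states. The bounds on $Q$ below hold however ties are broken.

*Original indices.* Let $\Delta=1$. Each pair $(1,\tau)$ with $d/2\le\tau\le d-2$ can be sampled by an allowed block, but no block samples two of them. An infinite index is therefore available in each of the first $n=\min\{N,\lfloor d/4\rfloor\}$ blocks, and each of these blocks samples a new pair.

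At most $n/2$ pairs have $|\tau|\le n/8$. So at least $n/2$ blocks sample a pair with $|\tau|>n/8$. With two arms, such a block contains a run of at least $|\tau|$ pulls. Hence $Q\ge\frac n2(\frac n8-1)=\Omega(T^{2/3})$.

*Truncated indices.* Let $\beta=1.5\ln N$ and $\Delta=\sqrt{\beta d/T}$, which tends to 0 uniformly in $d$. Let $I_n$ be the total index of the $n$-th block played, and $T_{i,\tau}$ the final number of samples of $(i,\tau)$.

There are at most $4d$ pairs, and a block samples $(i,\tau)$ at most $d/|\tau|$ times. An index based on $s$ samples is at most $\Delta+\min\{1,\sqrt{\beta/s}\}$. By (8) and Cauchy–Schwarz, for large $T$,
$$\sum_{n\le N}I_n\le T\Delta+\sum_{i,\tau}\Big(\frac d{|\tau|}+2\sqrt{\beta T_{i,\tau}}\Big)\le T\Delta+4d(1+\ln d)+4\sqrt{\beta dT}\le6T\Delta .$$

Suppose that $Q\le\gamma T$, with $\gamma=2^{-15}$. Then at least $d/4$ of the pairs $(1,-j)$, $1\le j\le d-2$, never get more than $4\gamma T/d$ samples. For $n\ge N/2$ we have $1.5\ln n\ge\beta/2$. So, for large $T$, each of these pairs has index at least $\min\{1,\sqrt{\beta d/(8\gamma T)}\}=64\Delta$.

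The block of Example 1 contains all these pairs. Hence $I_n\ge16d\Delta$ for $n\ge N/2$, and $\sum_nI_n\ge8T\Delta$, a contradiction. The regret thus exceeds $\gamma\sqrt{\beta dT}\ge\gamma T^{2/3}$. ∎

### A.3 Proof of Lemma 2

Fix $(i,\tau)$ and drop these subscripts, so that $\mu=\mu_i(\tau)$, $\delta=\delta_\tau$ and $U=U_{i,\tau}$. Let $c(s)=\delta^{-1/2}s^{-3/4}$. Whether a reward is kept is decided before it is drawn. We may therefore view the kept samples as the first terms of an infinite i.i.d. sequence.

*Underestimation.* Let $2^j\le s<2^{j+1}$ and $z>0$. Since $s\,c(s)$ is increasing, $\mu-\bar X_s-c(s)\ge z$ implies $s(\mu-\bar X_s)\ge2^j(c(2^j)+z)$. Put $b_j=2^{-j/2}$. By (7), the probability that this happens for some $s$ in that range is at most
$$\exp\big(-2^j(c(2^j)+z)^2\big)\le \exp(-b_j/\delta)\exp(-2^jz^2).$$
We integrate over $z$, sum over $j$, and use $b_j-b_{j+1}=(1-2^{-1/2})b_j$. This gives
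$$\mathbb E\sup_s\,(\mu-U(s))^+\le\frac{\sqrt\pi}2\sum_{j\ge0}b_j\exp(-b_j/\delta)\le\frac{\sqrt\pi}{2(1-2^{-1/2})}\int_0^\infty \exp(-b/\delta)\,db\le4\delta .$$
Since $B^*$ is deterministic, (2) shows that the terms of the lemma involving $u(B^*)$ contribute at most $8KN$.

*Overestimation.* The function $\eta(s)=(U(s)-\mu-2\delta)^+$ is nonincreasing and at most 1. For $s\ge1$,
$$\eta(s)\le(c(s)-\delta)^++(\bar X_s-\mu-\delta)^+.$$
As $c(s)\le\delta$ for $s\ge\delta^{-2}$, inequality (7) gives
$$\sum_{s\ge1}\mathbb E\,\eta(s)\le\sum_{1\le s\le\delta^{-2}}c(s)+\int_\delta^\infty\sum_{s\ge1}\exp(-2sz^2)\,dz\le\frac4\delta+\frac1{2\delta}\le\frac5\delta. \tag{11}$$
If $\tau<K$, the warm-up provides at least $s_\tau\ge D\sqrt{K/\tau}$ samples. Since $\delta\ge1/D$,
$$\mathbb E\,\eta(s_\tau)\le c(s_\tau)+\frac1{2\sqrt{s_\tau}}\le\frac32\Big(\frac\tau K\Big)^{1/4}. \tag{12}$$

We now bound $U-\mu$ by $2\delta+\eta$ for each pair, and return to vector notation. By (2), the terms $2\delta_\tau$ contribute at most $4KN$. To the terms $\eta$ we apply (8), with $b_n=u_{i,\tau}(B_n)$ and $b=d/\tau$. Using (11) and (12), we obtain
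$$\begin{aligned}\mathbb E\sum_{n\le N}\langle u(B_n),U_n-\mu\rangle&\le4KN+K\Big(\sum_{\tau<K}\frac{3d}{2\tau}\Big(\frac\tau K\Big)^{1/4}+\sum_{\tau=K}^d\frac d\tau+\sum_{\tau=1}^d\frac{5d}{K+\tau}\Big)\\&\le4KN+Kd\Big(6+\tfrac12+\ln D+5\ln(1+D)\Big).\end{aligned}$$
The last bracket is at most $8H$, because $\ln(1+D)\le H\ln2$ and $H\ge2$. Adding the underestimation term proves the lemma. ∎

### A.4 Proof of Lemma 3

We write $x_n=x(p_n)$ and $y_n=y(p_n)$. Let $\mathbb E_n$ denote the expectation given everything that precedes the draw of $B_n$. We identify $B^*$ with the point mass at $B^*$.

**Step 1: geometry of the segments.** A *group* $G$ is the set of segments with a given arm $i$, scale $k$ and depth $h$. There are at most $KH^2$ groups. We have $|G|\le2^h$, and the parameters (5) are constant on $G$.

Let $z_{i,k}(p)$ be the expected number of runs of arm $i$ whose number of repeats lies in $[2^k,2^{k+1})$. The ranges $[v,v+\lambda_e)$, for $e=(i,v)\in G$, are disjoint subsets of $[2^k,2^{k+1})$. Moreover, a run that uses $(i,v')$ observes $(i,v)$ for all $v\le v'$. Ordering $G$ by $v$, we thus have, for every $p$,
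$$\sum_{e\in G}x_e\le z_{i,k},\qquad t_e:=\sum_{e'\in G,\ e'\ge e}x_{e'}\le y_e,\qquad\sum_{i,k}2^kz_{i,k}\le d. \tag{13}$$

We draw three consequences. First, $\sum_{e\in G}\sqrt{x_e}\le\sqrt{2^hz_{i,k}}$. As $8\sum_{h\ge0}2^{-h/4}<51$, Cauchy–Schwarz over the $KH$ pairs $(i,k)$ gives
$$0\le\Psi(p)\le8\sqrt{dH}\sum_{h\ge0}2^{-h/4}\sum_{i,k}\sqrt{2^kz_{i,k}}\le51\sqrt K\,dH. \tag{14}$$

Second, suppose that all $x_e$ are positive. From $x_e\le t_e\le y_e$ we get $x_e^{3/2}/y_e\le x_e/\sqrt{t_e}\le2(\sqrt{t_e}-\sqrt{t_e-x_e})$. The right-hand side telescopes along $G$, so
$$\sum_{e\in G}\frac{x_e^{3/2}}{y_e}\le2\sqrt{z_{i,k}}. \tag{15}$$
This is where observing more segments than are used pays off: the bound does not grow with $|G|$.

Third, if $G$ has rare segments, apply $t_e\le y_e<\phi_e$ to the smallest one. The values $x_{n,e}$ of the rare segments of $G$ then sum to at most $\phi_e$. By (5), $\phi_e=2^{h/2-k}(\ln d)/H$ and $\rho_e=2^{k-h/2}\sqrt{(\ln d)/d}$. Since $H\le\log_2d$,
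$$\sum_{e\text{ rare}}x_{n,e}\,\rho_e\le KH^2\,\frac{(\ln d)^{3/2}}{H\sqrt d}\le K\,\frac{(\ln d)^{5/2}}{\sqrt d\,\ln2}\le7K. \tag{16}$$
The last fraction is largest at $\ln d=5$, where it is below $6.7$.

**Step 2: a pathwise inequality.** This step is the usual analysis of a regularized leader.

Every segment $(i,v)$ is used by some block in $\mathcal B$: play another arm, then $v+1$ pulls of $i$, then alternate. This fits because $D+2\le d$. If $x_{n,e}$ were zero, moving a small mass $\epsilon$ to such a block would add a term of order $\sqrt\epsilon$ to $\Phi_n$ and lose only $O(\epsilon)$. Hence $x_{n,e}>0$ for all $e$.

Next, we check that
$$g_{n,e}\le\frac{w_e}{4\sqrt{x_{n,e}}}. \tag{17}$$
If $e$ is frequent, then $y_{n,e}\ge\sqrt{\phi_ex_{n,e}}$, and (17) follows from $2M_e\rho_e/\sqrt{\phi_e}=w_e/4$. If $e$ is rare, then
$$\rho_e\sqrt{x_{n,e}}\le\rho_e\sqrt{\phi_e}=8\lambda_e(\ln d)/w_e\le w_e/4,$$
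because $2^h\le d$ implies $w_e^2\ge64\lambda_e\sqrt d\ge32\lambda_e\ln d$.

Fix any $p$, and let $\Delta_e=\sqrt{x_e(p)}-\sqrt{x_{n,e}}$. Then $x_e(p)-x_{n,e}=2\sqrt{x_{n,e}}\,\Delta_e+\Delta_e^2$. In particular, $\sqrt{x_e(p)}$ lies below the tangent at $x_{n,e}$ by exactly $\Delta_e^2/(2\sqrt{x_{n,e}})$. First-order optimality of $p_n$ therefore gives
$$\Phi_n(p)\le\Phi_n(p_n)-\sum_e\frac{w_e\Delta_e^2}{2\sqrt{x_{n,e}}}.$$
Using (17), and then maximizing over each $\Delta_e$, we get
$$\Phi_n(p)-\Phi_n(p_n)+\langle x(p)-x_n,g_n\rangle\le\sum_e\Big(2g_{n,e}\sqrt{x_{n,e}}\,\Delta_e-\frac{w_e\Delta_e^2}{4\sqrt{x_{n,e}}}\Big)\le C_n,$$
where
$$C_n=\sum_e\frac{4\,x_{n,e}^{3/2}\,g_{n,e}^2}{w_e}.$$

Set $A_0=\max\Psi$ and $A_n=\max_p\{\Phi_n(p)+\langle x(p),g_n\rangle\}$. Since $\Phi_n(p_n)\le A_{n-1}+f_n(p_n)$, we have shown that
$$A_n\le A_{n-1}+f_n(p_n)+\langle x_n,g_n\rangle+C_n.$$
Sum over $n$, bound $A_N$ from below by evaluating at $B^*$, and use (14). This yields
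$$\sum_{n\le N}\Big(f_n(B^*)-f_n(p_n)+\langle x(B^*)-x_n,g_n\rangle\Big)\le51\sqrt K\,dH+\sum_{n\le N}C_n. \tag{18}$$

**Step 3: accuracy of the baseline.** The variable $M_e(\hat\theta_e-\theta_e)$ is a sum of $M_e\lambda_e$ independent centered rewards. By (7), $\chi_e=M_e(\hat\theta_e-\theta_e)^2/\lambda_e$ satisfies $\mathbb P(\chi_e>z)\le2\exp(-2z)$. There are $d$ segments, so the event
$$\mathcal E=\{|\hat\theta_e-\theta_e|\le\rho_e\text{ for all }e\}$$
fails with probability at most $2/d$.

Let $\Gamma_{i,k}$ be the maximum of $(\chi_e-h_e)^+$ over the segments of arm $i$ and scale $k$, where $h_e$ is the depth of $e$. For $z>0$, a union bound gives
$$\mathbb P(\Gamma_{i,k}>z)\le\sum_{h\ge0}2^{h+1}\exp(-2h-2z)\le3\exp(-2z).$$
Hence $\mathbb E\,\Gamma_{i,k}^2\le3/2$ and $\mathbb E(1+\Gamma_{i,k})^2\le5$. Both $\mathcal E$ and the $\Gamma_{i,k}$ are determined by the warm-up.

**Step 4: variance.** Given the past and $B_n$, we can write
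$$S_{n,e}=\xi+y_e(B_n)(\theta_e-\hat\theta_e), \tag{19}$$
where $\xi$ is a sum of $y_e(B_n)\lambda_e$ independent centered rewards. Since $y_e(B_n)\le M_e$, a segment of arm $i$, scale $k$ and depth $h$ satisfies
$$\mathbb E_nS_{n,e}^2\le y_{n,e}\lambda_e\big(\tfrac14+\chi_e\big)\le y_{n,e}\lambda_e(1+h)(1+\Gamma_{i,k}).$$
Truncating from above at a positive level does not increase a square. Thus $\mathbb E_ng_{n,e}^2\le\lambda_e(1+h)(1+\Gamma_{i,k})/y_{n,e}$ for frequent $e$. By (15), the frequent segments of a group contribute to $\mathbb E_nC_n$ at most
$$\frac{8\lambda_e}{w_e}(1+h)(1+\Gamma_{i,k})\sqrt{z_{i,k}(p_n)}=(1+h)\,2^{-h/4}\,(1+\Gamma_{i,k})\sqrt{\frac{2^kz_{i,k}(p_n)}{dH}} .$$
We have $\sum_{h\ge0}(1+h)2^{-h/4}<40$. By Cauchy–Schwarz and (13), all frequent segments together contribute at most
$$40\Big(\frac1H\sum_{i,k}(1+\Gamma_{i,k})^2\Big)^{1/2}.$$
By Jensen's inequality, the expectation of this quantity is at most $40\sqrt{5K}\le90\sqrt K$.

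By (17), a rare segment contributes at most $x_{n,e}\rho_e$ to $C_n$. With (16), we conclude that
$$\mathbb E\,C_n\le90\sqrt K+7K. \tag{20}$$

**Step 5: bias.** Let $\beta_n=\hat\theta+\mathbb E_ng_n-\theta$, and assume that $\mathcal E$ holds. If $e$ is rare, then $0\le\beta_{n,e}\le2\rho_e$.

If $e$ is frequent, then $\mathbb E_nS_{n,e}/y_{n,e}=\theta_e-\hat\theta_e$, so the only source of bias is the truncation. By (19), truncation requires $\xi>M_e\rho_e$. By (7), this has probability at most $\exp(-2M_e\rho_e^2/\lambda_e)=d^{-2}$, given the past and $B_n$. When it occurs, it removes at most $S_{n,e}\le y_e(B_n)\lambda_e$. Therefore $-\lambda_e/d^2\le\beta_{n,e}\le0$.

Finally, $\sum_ex_e(B^*)\lambda_e$ is the number of repeats in $B^*$, which is at most $d$. Together with (16), this gives
$$\langle x_n-x(B^*),\beta_n\rangle\le14K+1/d\qquad\text{on }\mathcal E. \tag{21}$$

**Step 6: conclusion.** Let $Y_n$ be the result of applying $\mathbb E_n$ to the $n$-th summand of the lemma. By the definitions of $f_n$ and $\beta_n$,
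$$Y_n=\mathbb E_n\Big[f_n(B^*)-f_n(p_n)+\langle x(B^*)-x_n,g_n\rangle\Big]+\langle x_n-x(B^*),\beta_n\rangle .$$
Indices and means lie in $[0,1]$, so $Y_n\le d$ always. The complement of $\mathcal E$ thus contributes at most $Nd\cdot2/d=2N$.

The event $\mathcal E$ is determined before the first block, so its indicator commutes with each $\mathbb E_n$. Applying (18), (20) and (21), and using $C_n\ge0$, we obtain
$$\mathbb E\sum_{n\le N}Y_n\le51\sqrt K\,dH+N\big(90\sqrt K+21K+\tfrac1d+2\big).$$
Since $K\ge2$ and $d\ge4$, this is at most $37KdH+86KN$. ∎
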